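\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newenvironment{cproof}{\begin{proof}\renewcommand{\qedsymbol}{$\triangle$}}{\end{proof}}

\newcommand{\eps}{\varepsilon}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\net}{\operatorname{net}}
\newcommand{\spl}{\operatorname{split}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\MAXSUM}{\textsc{CG Max-Sum Satisfaction}}

\title{Maximizing Total Satisfaction under a Common Preference Graph:\\ An Approximation Scheme for Minor-Free Graphs}
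\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items are to be divided among agents who agree on a partial order of the items, given by a directed acyclic preference graph. The satisfaction of an agent is the number of items that it receives or that are less preferred than an item it receives. We look for an allocation of maximum total satisfaction. Exact polynomial-time algorithms are known for trees and some related graphs, while the ratio $1-1/e$ can be attained on every graph.

We give a deterministic efficient polynomial-time approximation scheme for an arbitrary number of agents, provided that the underlying undirected graph excludes a fixed minor. This covers all planar preference graphs, on which the problem is \NP-hard for three agents. In contrast, it is \NP-hard to improve on $1-1/e$ by a constant on graphs of maximum degree three. Assuming $\PP\ne\NP$, the two results determine the approximation threshold of every graph class closed under topological minors: it is either $1$ or $1-1/e$.
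\end{abstract}

\section{Introduction}

Most models for the division of indivisible items ask the agents for numerical values or for complete rankings. When the items are of very different kinds, the agents may be able to compare only some pairs of them. Their preferences then form a partial order, and one needs a way to judge an allocation from this information alone.

Chiarelli et al.~\cite{general,source} proposed the following measure. The items are the vertices of a directed acyclic \emph{preference graph} $G=(V,A)$, and an item $u$ \emph{dominates} an item $v$ if $G$ has a directed path, possibly of length $0$, from $u$ to $v$. The \emph{satisfaction} of an agent is the number of items dominated by some item in its bundle. Its \emph{dissatisfaction} is the number of remaining items. We consider the setting of~\cite{source}, where $k$ agents share one preference graph and the aim is to maximize utilitarian welfare, that is, total satisfaction.

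The question pursued in~\cite{source} is which structural properties of $G$ make efficient allocation tractable. The problem is shown there to be \NP-hard for three agents. It is solved in polynomial time for two agents, and for any number of agents on graphs of width two, polytrees, $s,t$-series-parallel graphs and out-cacti. The algorithms for the last three classes rest on a counting bound. An item dominated by $r$ items contributes to the satisfaction of at most $\min\{k,r\}$ agents, and on these classes there is always a \emph{good allocation}, which meets the bound at all items simultaneously. A single undirected cycle can destroy this property.

\begin{example}
Consider three product lines, each consisting of $m\ge2$ totally ordered models. For each pair of lines there is a basic item, which is less preferred than all models of these two lines. Let $k=2m+1$. Each basic item is dominated by exactly $k$ items, so a good allocation must give these items to distinct agents. Any two models dominate a common basic item. Hence all $3m$ models would have to go to distinct agents, which is impossible.
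\end{example}

On planar graphs exact optimization is already \NP-hard (Observation~\ref{obs:planar}). We therefore ask on which preference graphs an \emph{almost} optimal allocation can be found for an arbitrary number of agents.

\subsection{Contribution of the paper}

Our main result is that it suffices to exclude any fixed minor.

\begin{theorem}\label{thm:main}
Fix an integer $h$. Given $\eps>0$, any number of agents, and a preference graph on $n$ vertices whose underlying undirected graph has no $K_h$ minor, an allocation with total satisfaction at least $1-\eps$ times the optimum can be computed deterministically in time $f(\eps)\,n^{O(1)}$. The function $f$ and the exponent depend only on $h$.
\end{theorem}

No assumption is made on the degrees, the height, the width or the number of sources. The theorem also holds when the dominated items are counted with nonnegative weights and only some of the items are available. To our knowledge, no constant ratio above $1-1/e$ was known for planar preference graphs with an unbounded number of agents.

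For classes closed under topological minors, the assumption of Theorem~\ref{thm:main} is exactly the right one, and no intermediate approximation threshold occurs.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a class of undirected graphs closed under topological minors. Consider the maximization of total satisfaction on preference graphs with underlying graph in $\mathcal G$, where the number of agents is part of the input.
\begin{enumerate}
\item If some graph of maximum degree at most three is not in $\mathcal G$, then for every $\eps>0$ the ratio $1-\eps$ can be attained in time $f(\eps)\,n^{O(1)}$.
\item Otherwise, the ratio $1-1/e$ can be attained in polynomial time, and attaining any larger constant ratio is \NP-hard.
\end{enumerate}
\end{theorem}

The difficulty in Theorem~\ref{thm:main} is that domination is not local. The predecessors of a single item may form a $\sqrt k\times\sqrt k$ grid, and the owners of all of them matter. Thus the usual step of cutting the graph into pieces of bounded treewidth need not preserve the objective. We proceed in three steps.

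First, we preserve most of the domination relation in a digraph with a tree decomposition whose bags, although large, consist of a bounded number of chains (Section~\ref{sec:minor}). Second, we replace each bag by a small set of \emph{portals} (Section~\ref{sec:portals}). Third, we split the instance into independent instances with a polylogarithmic number of agents (Section~\ref{sec:split}). For these instances $(\log\log n)^{O(1)}$ portals per bag suffice, and a dynamic program that counts agents by type runs in polynomial time.

\subsection{Related work}

Individual preference graphs were studied in~\cite{general}, where an exact algorithm parameterized by treewidth and the number of agents is given. The egalitarian objective for a common graph is the subject of~\cite{minmax}. Our problem is a special case of submodular welfare maximization, for which $1-1/e$ is the optimal ratio~\cite{KLMM,Vondrak}. It is also a special case of \textsc{Set $k$-Cover}, where a random assignment attains this ratio~\cite{AGP}; see also~\cite{DKMT}. Approximation schemes based on planarity are known for maximum coverage, where a single bundle is chosen~\cite{CDRS}; see~\cite{BCM} for recent progress.

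Several of our tools are adapted from earlier work. Section~\ref{sec:minor} combines Baker's shifting technique~\cite{Baker}, Thorup's layering of digraphs by changes of direction~\cite{Thorup}, and the tree decompositions of embedded and almost embedded graphs from~\cite{DMW,Eppstein,Grohe}. Related path separators have been used for undirected minor-free graphs~\cite{AG} and, recently, for reachability oracles in minor-free digraphs~\cite{SPD}. The dyadic schedule in Section~\ref{sec:portals} is in the spirit of the logarithmic method~\cite{BS}. Counting interchangeable colors by type is known from multicoloring of partial $k$-trees~\cite{INZ}. The hardness result is Feige's reduction~\cite{Feige} in the symmetric form of~\cite{FHKS} (compare~\cite{FV}), followed by a simple embedding into graphs of degree three. The main new ingredients are Lemmas~\ref{lem:portals} and~\ref{lem:split}.

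\section{Preliminaries}

Preference graphs are acyclic, but our auxiliary digraphs may contain cycles. In any digraph we write $u\succeq v$, and say that $u$ \emph{dominates} $v$, if there is a directed path of length at least $0$ from $u$ to $v$. For a vertex set $S$, let $\pred[S]$ be the set of vertices dominating some vertex of $S$, and let $\suc[S]$ be the set of vertices dominated by some vertex of $S$. We write $\pred[v]$ for $\pred[\{v\}]$. A \emph{chain} is a sequence of distinct vertices each of which dominates the next.

Minors and tree decompositions refer to the underlying undirected graph. A \emph{tree decomposition} is a tree whose nodes $x$ carry vertex sets $B_x$, called \emph{bags}, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. We use the standard \emph{separation property}: if a node $x$ (or an edge $xx'$) lies on the tree path from $y$ to $z$, then every path between $B_y$ and $B_z$ meets $B_x$ (or $B_x\cap B_{x'}$). In a rooted tree, each node is an ancestor of itself.

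\begin{definition}
A tree decomposition of a digraph has \emph{chain width} at most $p$ if every bag is a union of at most $p$ chains. These chains are regarded as part of the decomposition.
\end{definition}

It is convenient to work with the following slightly more general problem.

\medskip
\noindent\MAXSUM\par\smallskip
\noindent\begin{tabular}{@{}lp{0.85\textwidth}}
\textbf{Input:} & A digraph, a subset $X$ of its vertices (the available items), a rational weight $w(v)\ge0$ for each vertex $v$, and a set $K$ of $k\ge1$ agents.\\
\textbf{Task:} & Find an \emph{allocation} $\pi$, that is, pairwise disjoint sets $\pi(i)\subseteq X$ for $i\in K$, maximizing $s(\pi)=\sum_v w(v)\,|\{i\in K:\pi(i)\cap\pred[v]\neq\emptyset\}|$.
\end{tabular}
\medskip

Agent $i$ \emph{dominates} $v$ if $\pi(i)$ meets $\pred[v]$. For $X=V$ and $w\equiv1$, the value $s(\pi)$ is the total satisfaction and $kn-s(\pi)$ is the total dissatisfaction. When the digraph is fixed, we denote an instance by $(X,w,k)$ and its optimal value by $\OPT(X,w,k)$, or just $\OPT$. If $k\ge|X|$, it is optimal to give all items to distinct agents. We may therefore assume that $k$ is at most the number of vertices.

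Several times we make independent random choices and then fix them one by one without worsening the conditional expectation of some quantity. In each case this expectation is an explicit sum of polynomially many products, so the procedure takes polynomial time. We call this step \emph{derandomization}.

\section{General results for \MAXSUM}

Given an instance $(X,w,k)$, put
\[
r(v)=|\pred[v]\cap X|\qquad\text{and}\qquad \Phi=\sum_v w(v)\min\{k,r(v)\}.
\]
The upper bound in the next lemma is the counting bound of~\cite{source}. The lower bound is the random assignment of~\cite{AGP}.

\begin{lemma}\label{lem:phi}
We have $\Phi/2\le\OPT\le\Phi$, and an allocation of value at least $(1-1/e)\Phi$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Since the bundles are disjoint, at most $\min\{k,r(v)\}$ agents dominate $v$. If each item is given to a uniformly random agent, the expected number of agents dominating $v$ is $k(1-(1-1/k)^{r(v)})$. This expression is nondecreasing and concave in $r(v)$, vanishes at $0$, and is at least $(1-1/e)k$ at $r(v)=k$. Hence it is at least $(1-1/e)\min\{k,r(v)\}$. Derandomization completes the proof.
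\end{proof}

In the next lemma and throughout Section~\ref{sec:chain}, $\eps\le1/20$ is the reciprocal of an integer. A vertex $v$ is \emph{deep} if $r(v)>k/\eps^2$. An instance is \emph{shallow} if all deep vertices have weight $0$. In a shallow instance,
\begin{equation}\label{eq:shallow}
\eps^3r(v)\le\eps\min\{k,r(v)\}\qquad\text{whenever } w(v)>0.
\end{equation}

\begin{lemma}\label{lem:shallow}
Let $w'$ arise from $w$ by setting the weights of all deep vertices to $0$, and let $0\le\alpha\le1$. From an allocation with ratio $\alpha$ for $(X,w',k)$ one can compute in polynomial time an allocation with ratio $(1-\eps)\alpha$ for $(X,w,k)$.
\end{lemma}

\begin{proof}
Select each item of $X$ independently with probability $\eps$, and give each selected item to a uniformly random agent. An agent that dominated a vertex still does so with probability at least $1-\eps$. A given agent fails to dominate a given deep vertex with probability at most $(1-\eps/k)^{k/\eps^2}\le e^{-1/\eps}\le\eps$. If $W$ is the total weight of the deep vertices, the expected value is thus at least
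\[
(1-\eps)\bigl(\alpha\,\OPT(X,w',k)+kW\bigr)\ge(1-\eps)\,\alpha\,\OPT(X,w,k).
\]
It remains to derandomize.
\end{proof}

We turn to lower bounds, both of which hold for acyclic graphs with $X=V$ and $w\equiv1$. The first is a variant of the reduction in~\cite{source}. It explains why we approximate satisfaction rather than dissatisfaction.

\begin{observation}\label{obs:planar}
For three agents and planar preference graphs, \MAXSUM\ is \NP-hard. Unless $\PP=\NP$, it has no fully polynomial-time approximation scheme, and the minimum total dissatisfaction cannot be approximated within any constant factor in polynomial time.
\end{observation}

\begin{proof}
It is \NP-hard to decide whether a planar graph $J$ is $3$-colorable~\cite{GJS}. Let $\nu=|V(J)|$. Replace every edge $uv$ by $\nu^2$ new vertices, each receiving arcs from $u$ and $v$. The result is planar. A $3$-coloring of $J$ extends to an allocation in which all agents dominate all new vertices, and its total dissatisfaction is $2\nu$. If $J$ is not $3$-colorable, then under every allocation the ends of some edge do not have two distinct owners, so the total dissatisfaction is at least $\nu^2$. Finally, total satisfaction is an integer of size at most $3n$, so a fully polynomial scheme would find the optimum.
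\end{proof}

\begin{theorem}\label{thm:hard}
For every $\eps>0$, it is \NP-hard to approximate \MAXSUM\ within $1-1/e+\eps$ when the number of agents is part of the input, even on preference graphs of maximum degree three.
\end{theorem}

Since the proof follows known reductions closely, we give it in Appendix~\ref{app:hard}.

\section{An approximation scheme for bounded chain width}\label{sec:chain}

This section proves the following result. Here $N$ is the size of the input, including the tree decomposition.

\begin{theorem}\label{thm:chain}
Given a digraph with a tree decomposition of chain width at most $p$, \MAXSUM\ can be approximated within $1-\eps$, for any number of agents, in time $f(p,\eps)\,N^{O(1)}$. The exponent is an absolute constant.
\end{theorem}

We first normalize the decomposition. Its tree has a rooted binary tree decomposition of depth $O(\log N)$ with at most six nodes per bag, which can be found in polynomial time~\cite{BH}. Replacing these nodes by their bags gives a binary decomposition of the digraph with depth $O(\log N)$ and chain width at most $6p$. By duplicating nodes and attaching balanced binary trees of duplicates, we give every vertex $v$ its own leaf with bag $\{v\}$. Finally, we prolong these leaves to a common depth and complete the tree with empty bags. After renaming $p$, we may assume the following.

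\begin{quote}
The tree is a complete binary tree of depth $\Delta=2^\lambda=O(\log N)$, where $\lambda\ge1$ is an integer. Every vertex $v$ has exactly one leaf with bag $\{v\}$, and all other leaves have empty bags.
\end{quote}

The tree has $N^{O(1)}$ nodes, and $\lambda=O(\log\log N)$. We identify each vertex with its leaf. A vertex is \emph{below} a node $x$ if $x$ is an ancestor of its leaf.

\subsection{Portals}\label{sec:portals}

\begin{definition}
A \emph{portal system} consists of a set $Z_x\subseteq B_x$ of \emph{portals} for each node $x$, with $Z_x=B_x$ at the leaves. The \emph{route} from $u$ to $v\ne u$ is the tree path from the leaf $u$ to the leaf $v$ with its top node omitted. We say that $u$ is \emph{linked} to $v$ if $u=v$, or if one can choose a portal at each node of the route so that each chosen portal dominates the next.
\end{definition}

If $u$ is linked to $v$, then $u\succeq v$. We show that very few portals suffice for an approximate converse. Rounding to a portal at every node of a route would accumulate about $2\Delta$ errors and force the number of portals to grow with $\Delta$. This is too much for our purposes. We round at only $2\lambda$ nodes of each route, and add further portals so that all other nodes are passed without loss.

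\begin{lemma}\label{lem:portals}
Given $X$, a rational $\gamma\in(0,1)$ and an integer $\rho\ge1$, one can compute, in time polynomial in $N$, $\rho$ and $1/\gamma$, a portal system with
\[
O\bigl(p^3\lambda^3\gamma^{-1}\log(2\rho)\bigr)
\]
portals per node and the following property. For every $v$ with $r(v)\le\rho$, all but at most $\gamma\,r(v)$ items of $\pred[v]\cap X$ are linked to $v$.
\end{lemma}

\begin{proof}
Let $\delta=\gamma/(2\lambda p)$. The numbers $(1+\delta)^i\le\rho$, for integers $i\ge0$, are called \emph{thresholds}. For a node $x$ and $Y\subseteq X$, define $\net(x,Y)\subseteq B_x$ as follows. For each of the chains of $B_x$ and each threshold $\theta$, take the first vertex $z$ of the chain with $|\pred[z]\cap Y|\ge\theta$, if there is one. This set has $O(p\delta^{-1}\log(2\rho))$ vertices.

\begin{claim}\label{cl:net}
Suppose that every directed path from $Y$ to a vertex set $S$ meets $B_x$, and that $|\pred[S]\cap Y|\le\rho$. Let $S'=\net(x,Y)\cap\pred[S]$. Then at most $p\delta\,|\pred[S]\cap Y|$ items of $Y$ lie in $\pred[S]\setminus\pred[S']$.
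\end{claim}

\begin{cproof}
On each chain of $B_x$ that meets $\pred[S]$, consider the last vertex $z$ in $\pred[S]$. The at most $p$ sets $\pred[z]\cap Y$ obtained in this way have union $\pred[S]\cap Y$. Suppose that one of them has size $m\ge1$, and let $z'$ be the vertex taken from its chain for the largest threshold not exceeding $m$. Then $z'\succeq z$, so $z'\in S'$ and $\pred[z']\subseteq\pred[z]$. Moreover, $|\pred[z']\cap Y|\ge m/(1+\delta)$. Hence at most $\delta m$ items of $\pred[z]\cap Y$ lie outside $\pred[S']$.
\end{cproof}

For a node $x$, let $X(x)$ be the set of items of $X$ below $x$. If $u\in X\setminus X(x)$, let $\spl(u,x)$ be the smallest depth at which the ancestors of $u$ and of $x$ differ. For $0\le j<\lambda$ put
\[
Y_j(x)=\{u\in X\setminus X(x):\ \spl(u,x)>\operatorname{depth}(x)-2^j\},
\]
and define
\[
M_x=\net(x,X(x))\cup\bigcup_{j=0}^{\lambda-1}\net(x,Y_j(x)).
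\]
The portals of a node $y$ of depth $\ell<\Delta$ are chosen as follows. For each $0\le j<\lambda$, consider the ancestor $x$ of $y$ at depth $2^j\lfloor\ell/2^j\rfloor$. For each $z\in M_x$ and each chain of $B_y$, put into $Z_y$ the last vertex of the chain that dominates $z$ and the first vertex that is dominated by $z$, whenever they exist. Then $|Z_y|\le2p\lambda\max_x|M_x|$, which gives the stated bound.

Fix $v$ with $r(v)\le\rho$. For $u\in X\setminus\{v\}$ let $d=\spl(u,v)$, and put $d_j=2^j\lceil d/2^j\rceil$ for $0\le j\le\lambda$. Then
\begin{equation}\label{eq:dyadic}
d=d_0\le d_1\le\dots\le d_\lambda=\Delta\qquad\text{and}\qquad d_{j+1}\le d_j+2^j.
\end{equation}
Let $x_j$ and $y_j$ be the ancestors at depth $d_j$ of $u$ and of $v$, respectively.

\begin{claim}\label{cl:survive}
For all but at most $\gamma\,r(v)$ items $u\in(\pred[v]\cap X)\setminus\{v\}$ there are $u_j\in M_{x_j}$ and $v_j\in M_{y_j}$, $0\le j<\lambda$, such that
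\begin{equation}\label{eq:marks}
u\succeq u_{\lambda-1}\succeq\dots\succeq u_0\succeq v_0\succeq\dots\succeq v_{\lambda-1}\succeq v.
\end{equation}
\end{claim}

\begin{cproof}
Associate with $u$ the following $2\lambda$ pairs, each consisting of a node and a set of items:
\[
(y_{\lambda-1},Y_{\lambda-1}(y_{\lambda-1})),\ \dots,\ (y_0,Y_0(y_0)),\ (x_0,X(x_0)),\ \dots,\ (x_{\lambda-1},X(x_{\lambda-1})).
\]
The set $Y_j(y_j)$ consists of the items of $X\setminus\{v\}$ that have the same value $d_j$ as $u$. Also $Y_0(y_0)=X(x_0)$, because $x_0$ and $y_0$ are siblings. Thus the sets are nested and contain $u$, and all items of the $i$-th set have the same first $i$ pairs. In particular, as $u$ varies, the $i$-th sets partition $X\setminus\{v\}$. Furthermore, the $i$-th node lies on the tree path from the preceding node (the leaf $v$, if $i=1$) to every item of the $i$-th set.

Let $S_0=\{v\}$. If $(x,Y)$ is the $i$-th pair of $u$, let $S_i=\net(x,Y)\cap\pred[S_{i-1}]$. Say that $u$ is \emph{lost in step $i$} if $u\in\pred[S_{i-1}]\setminus\pred[S_i]$. The sets $S_{i-1}$ and $S_i$ are the same for all items of $Y$. We have $\pred[S_{i-1}]\subseteq\pred[v]$, and $S_{i-1}$ lies in the bag of the preceding node. By the separation property, Claim~\ref{cl:net} applies, so at most $p\delta\,|\pred[v]\cap Y|$ items of $Y$ are lost in step $i$.

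Summing over the sets of each partition and over all steps, at most $2\lambda p\delta\,r(v)=\gamma\,r(v)$ items are lost. Every other item of $(\pred[v]\cap X)\setminus\{v\}$ dominates a vertex of its set $S_{2\lambda}$. Since each vertex of $S_i$ dominates a vertex of $S_{i-1}$, we obtain~\eqref{eq:marks}.
\end{cproof}

It remains to show that~\eqref{eq:marks} links $u$ to $v$. For $d\le\ell<\Delta$, let $j(\ell)$ be the index $j$ with $d_j\le\ell<d_{j+1}$. By~\eqref{eq:dyadic}, this index satisfies $d_j=2^j\lfloor\ell/2^j\rfloor$. Put $j(\Delta)=\lambda$ and $u_\lambda=u$.

For $\ell=\Delta,\Delta-1,\dots,d$ we choose a portal $z_\ell$ at the ancestor of $u$ of depth $\ell$ such that $z_\ell\succeq u_{j(\ell)}$. We start with $z_\Delta=u$. Given $z_{\ell+1}$, we have $z_{\ell+1}\succeq u_{j(\ell+1)}\succeq u_{j(\ell)}$. By the separation property, a directed path from $z_{\ell+1}$ to $u_{j(\ell)}$ meets some chain of the bag at depth $\ell$. Let $z_\ell$ be the last vertex of this chain that dominates $u_{j(\ell)}$. It is a portal by construction, and $z_{\ell+1}\succeq z_\ell$.

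This gives portals $u=z_\Delta\succeq\dots\succeq z_d$ with $z_d\succeq u_0$. The symmetric argument gives portals $z'_d\succeq\dots\succeq z'_\Delta=v$ at the ancestors of $v$, with $v_0\succeq z'_d$. As $u_0\succeq v_0$, the item $u$ is linked to $v$.
\end{proof}

\subsection{A dynamic program for few agents}

Fix a portal system with at most $t$ portals per node. For a bundle $S\subseteq X$ we define sets $\Out_x,\In_x\subseteq Z_x$. At each leaf let $\Out_x=S\cap B_x$, and at the root let $\In_x=\emptyset$. If $x$ has children $y$ and $y'$, let
\begin{equation}\label{eq:rec}
\begin{gathered}
\Out_x=Z_x\cap\suc[\Out_y\cup\Out_{y'}],\\
\In_y=Z_y\cap\suc[\In_x\cup\Out_{y'}],\qquad
\In_{y'}=Z_{y'}\cap\suc[\In_x\cup\Out_{y}].
\end{gathered}
\end{equation}
These equations determine the sets $\Out_x$ from the leaves upwards, and then the sets $\In_x$ from the root downwards. The former follow the ascending parts of the routes that start in $S$, and the latter follow their descending parts. Hence some item of $S$ is linked to $v$ if and only if $\Out_v\cup\In_v\neq\emptyset$ at the leaf $v$.

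Each of the sets $\Out_x$ and $\In_x$ contains a final segment of the portals on each chain of $B_x$. There are therefore at most $(t+1)^p$ possibilities for it. This polynomial bound, in place of $2^t$, is essential for the running time.

\begin{lemma}\label{lem:few}
For any instance $(X,w,k)$, an allocation of value at least $(1-3\eps)\OPT$ can be computed in time $(k+1)^{O((t+1)^{6p})}(N/\eps)^{O(1)}$, where $t=O(p^3\lambda^3\eps^{-3}\log(2k/\eps))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shallow}, it suffices to attain the ratio $1-2\eps$ on shallow instances. Apply Lemma~\ref{lem:portals} with $\gamma=\eps^3$ and $\rho=k/\eps^2$. Define $s'(\pi)$ like $s(\pi)$, but count an agent at $v$ only if it owns an item linked to $v$. Every item has at most one owner, so~\eqref{eq:shallow} gives $s(\pi)-\eps\Phi\le s'(\pi)\le s(\pi)$. By Lemma~\ref{lem:phi}, an allocation maximizing $s'$ has ratio at least $1-2\eps$. We compute such an allocation.

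The \emph{type} of an agent at $x$ is the pair $(\Out_x,\In_x)$. There are at most $\tau=(t+1)^{2p}$ possible types at each node. A \emph{partial solution} at $x$ assigns to every agent a type at every node of the subtree of $x$, subject to~\eqref{eq:rec} and to the following condition: at each leaf $v$, at most one agent has $\Out_v\ne\emptyset$, and none does if $v\notin X$. Its \emph{value} is the sum, over the vertices $v$ below $x$, of $w(v)$ times the number of agents with $\Out_v\cup\In_v\ne\emptyset$. Its \emph{profile} records the number of agents of each type at $x$. Partial solutions at the root in which every agent has $\In=\emptyset$ at the root correspond exactly to allocations, and their value is $s'$.

For each node and profile we compute the largest value of a partial solution. This is immediate at the leaves. At a node $x$ with children $y,y'$, enumerate all multisets of $k$ triples of types at $(x,y,y')$ that satisfy~\eqref{eq:rec}. There are at most $(k+1)^{\tau^3}$ of them, and each determines profiles at the three nodes. Any partial solutions with the required profiles at $y$ and $y'$ can be combined according to the multiset, after permuting the agents in each of them. Their values add, and every partial solution at $x$ arises in this way. An optimal allocation is recovered by backtracking.
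\end{proof}

\subsection{Reducing the number of agents}\label{sec:split}

We now divide the items among small groups of agents so that the groups can be treated independently. The idea is to form blocks of almost interchangeable items and to give every group the same share of each block.

\begin{lemma}\label{lem:split}
One can compute an integer $\Lambda\le(p\,\eps^{-1}\log N)^{O(p)}$ with the following property. Given a shallow instance $(X,w,k)$ with $k>\Lambda^{1+1/\eps}$, one can compute in time $(N/\eps)^{O(1)}$ a partition of $X$ into sets $X_1,\dots,X_g$ such that $k'=\lfloor k/g\rfloor$ satisfies $1\le k'\le\Lambda^{1+1/\eps}$ and
\[
\sum_{j=1}^g\OPT(X_j,w,k')\ge(1-12\eps)\,\OPT(X,w,k).
\]
\end{lemma}

\begin{proof}\setcounter{claim}{0}
Apply Lemma~\ref{lem:portals} with $\gamma=\eps^3$ and $\rho=N$, and let $t$ be the resulting bound on the number of portals per node. Put
\[
\sigma=(t+1)^p,\qquad b=\eps^{-2},\qquad \Lambda=2\sigma(\Delta+1)\,b\,\eps^{-2}.
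\]
Consider the $1/\eps$ integers $g=\Lambda^{\lfloor\log_\Lambda k\rfloor-i}$ with $1\le i\le1/\eps$. They all satisfy $\Lambda\le k/g\le\Lambda^{1+1/\eps}$, and the intervals $(\eps g,\eps\Lambda g]$ are pairwise disjoint. Choose $g$ so that the vertices $v$ with $r(v)$ in its interval contribute at most $\eps\Phi$ to $\Phi$. Call $v$ \emph{light} if $r(v)\le\eps g$ and \emph{heavy} if $r(v)>\eps\Lambda g$. Let $\Phi_{\rm light}$ and $\Phi_{\rm heavy}$ be the contributions of these vertices to $\Phi$.

The \emph{signature} of an item $u$ at an ancestor $x$ is the set $\Out_x$ of the bundle $\{u\}$. There are at most $\sigma$ signatures at $x$. If $v$ is not below $x$, then the signature of $u$ at $x$ determines whether $u$ is linked to $v$.

We form \emph{blocks} from the leaves upwards. A leaf collects its vertex if that vertex is in $X$, and every other node collects the items passed on by its children. From the items it has collected, a node forms as many disjoint blocks as possible, each consisting of $bg$ items with the same signature at that node. It passes on the remaining items, of which there are fewer than $\sigma bg$. The items remaining at the root belong to no block.

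\begin{claim}\label{cl:blocks}
Let $v$ be heavy with $w(v)>0$. All but at most $2\eps\min\{k,r(v)\}$ items of $\pred[v]\cap X$ belong to blocks that are contained in $\pred[v]$.
\end{claim}

\begin{cproof}
The number of items collected by the $\Delta+1$ ancestors of $v$ is at most
\[
2\sigma bg(\Delta+1)=\eps^2\Lambda g\le\eps\min\{k,r(v)\}.
\]
By~\eqref{eq:shallow}, at most $\eps\min\{k,r(v)\}$ items of $\pred[v]\cap X$ are not linked to $v$. Any other item of $\pred[v]\cap X$ is linked to $v$ and lies in a block formed at a node that is not an ancestor of $v$. All items of this block have the same signature there, so all of them are linked to $v$.
\end{cproof}

Cut each block into $b$ \emph{rows} of $g$ items, and regard each item outside the blocks as a row of length one. For every row choose a shift $a\in\{1,\dots,g\}$, and put its $i$-th item into $X_{i+a}$, with indices modulo $g$. Whatever the shifts are, each $X_j$ contains exactly $b$ items of each block.

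\begin{claim}\label{cl:light}
Shifts can be found in polynomial time such that
\[
\sum_{v\text{ light}}w(v)\,|\{j:X_j\cap\pred[v]\neq\emptyset\}|\ge(1-\eps)\Phi_{\rm light}.
\]
\end{claim}

\begin{cproof}
Let $c(v)$ be the number of pairs of distinct items in $\pred[v]\cap X$ that lie in the same set $X_j$. At least $r(v)-c(v)$ of the sets meet $\pred[v]$. Under independent uniform shifts, two distinct items lie in the same set with probability at most $1/g$. For light $v$, the expectation of $c(v)$ is thus at most $r(v)^2/g\le\eps\,r(v)$, and $r(v)=\min\{k,r(v)\}$. Now derandomize the sum of $w(v)c(v)$ over the light vertices.
\end{cproof}

This defines the partition. For the analysis, let $\pi$ be an optimal allocation for $(X,w,k)$. Let $Q$ be the sum of $w(v)$ over all pairs $(i,v)$ such that $v$ is heavy and $\pi(i)$ meets a block contained in $\pred[v]$. Then $Q\le\Phi_{\rm heavy}$. By Claim~\ref{cl:blocks} and the choice of $g$,
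\begin{equation}\label{eq:Q}
\OPT(X,w,k)\le Q+2\eps\Phi_{\rm heavy}+\Phi_{\rm light}+\eps\Phi.
\end{equation}

Fix $j$, and allocate $X_j$ at random as follows. Choose a uniformly random set $K'$ of $k'$ agents. Every agent $i\in K'$ \emph{requests} all blocks that meet $\pi(i)$. If a block has at most $b$ requests, grant all of them. Otherwise grant $b$ of them, chosen uniformly at random. For each granted request, the agent receives a different one of the $b$ items of the block in $X_j$. Give all remaining items of $X_j$ to an arbitrary agent of $K'$.

Suppose that $\pi(i)$ meets a given block, and condition on $i\in K'$. At most $bg$ bundles of $\pi$ meet this block. The number $\xi$ of other requests for it is hypergeometric, with mean at most $bg(k'-1)/(k-1)\le b$ and variance at most its mean. The request of $i$ is therefore refused with probability
\[
\mathbb E\,\frac{\max\{\xi+1-b,0\}}{\xi+1}\le\frac{1+\mathbb E\,|\xi-\mathbb E\xi|}{b}\le\frac{1+\sqrt b}{b}\le2\eps.
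\]
It follows that the heavy vertices contribute at least $(k'/k)(1-2\eps)Q$ to the expected value of the allocation of $X_j$. Since all of $X_j$ is allocated, each light vertex $v$ with $X_j\cap\pred[v]\neq\emptyset$ contributes at least $w(v)$.

We sum over $j$ and use $gk'/k\ge1-g/k\ge1-\eps$. Together with Claim~\ref{cl:light} and~\eqref{eq:Q}, this yields
\[
\sum_{j=1}^g\OPT(X_j,w,k')\ge(1-3\eps)Q+(1-\eps)\Phi_{\rm light}\ge\OPT(X,w,k)-6\eps\Phi.
\]
Lemma~\ref{lem:phi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
By Lemma~\ref{lem:shallow} we may pass to a shallow instance at the cost of a factor $1-\eps$. If $k\le\Lambda^{1+1/\eps}$, apply Lemma~\ref{lem:few}. Otherwise apply Lemma~\ref{lem:split}, and solve each instance $(X_j,w,k')$ by Lemma~\ref{lem:few}, using disjoint groups of $k'$ agents. The values of these allocations add. The overall ratio is at least $(1-\eps)(1-12\eps)(1-3\eps)\ge1-16\eps$, and we rescale $\eps$.

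Lemma~\ref{lem:few} is called at most $N$ times. In each call the logarithm of the number of agents is $O_{p,\eps}(\log\log N)$, and hence $t=O_{p,\eps}((\log\log N)^4)$. The first factor in its running time is therefore
\[
\exp\bigl(O_{p,\eps}((\log\log N)^{24p+1})\bigr).
\]
Every fixed power of $\log\log N$ is $o(\log N)$, so this factor is at most $f(p,\eps)\,N$ for a suitable function $f$.
\end{proof}

\section{Preference graphs with an excluded minor}\label{sec:minor}

We now reduce minor-free preference graphs to digraphs of bounded chain width. The reduction depends neither on the agents nor on the weights.

\begin{theorem}\label{thm:cover}
Fix $h$. Given a $K_h$-minor-free preference graph $G=(V,A)$ and an integer $q\ge3$, one can compute in time polynomial in $n$ and $q$ digraphs $H_0,\dots,H_{q-1}$, each with a vertex set containing $V$ and with a tree decomposition of chain width $O_h(q)$, such that for all $u,v\in V$:
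\begin{enumerate}
\item[(i)] if $u$ dominates $v$ in some $H_a$, then $u$ dominates $v$ in $G$;
\item[(ii)] if $u$ dominates $v$ in $G$, then $u$ dominates $v$ in all but at most two of the $H_a$.
\end{enumerate}
\end{theorem}

We need the structure theorem for excluded minors. An undirected graph $F$ is \emph{$c$-almost embeddable} if $F=F_0\cup F_1\cup\dots\cup F_m$ with $m\le c$, where:
\begin{itemize}
\item $F_0$ is embedded in a surface of Euler genus at most $c$, and $F_1,\dots,F_m$ are pairwise vertex-disjoint;
\item the surface contains disjoint closed discs $D_1,\dots,D_m$, where $D_i$ meets $F_0$ exactly in the vertices of $V(F_0)\cap V(F_i)$, all of which lie on its boundary;
\item if $z_1,\dots,z_\ell$ are these \emph{boundary vertices} in their order around $D_i$, then $F_i$ has a path decomposition $(C_1,\dots,C_\ell)$ with $z_j\in C_j$ and $|C_j|\le c$.
\end{itemize}
The \emph{torso} of a node $x$ in a tree decomposition is the undirected graph induced by $B_x$, with edges added so that $B_x\cap B_y$ is a clique for every neighbor $y$ of $x$.

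\begin{theorem}[Robertson and Seymour~\cite{RS}; algorithms in~\cite{DHK,GKR}]\label{thm:RS}
For every $h$ there is $c\ge1$ such that every $K_h$-minor-free graph has a tree decomposition with the following properties. Adjacent bags share at most $c$ vertices, and every torso becomes $c$-almost embeddable after deleting at most $c$ vertices, called its apices. For fixed $h$, the decomposition, the apices and the almost-embeddings can be computed in polynomial time.
\end{theorem}

A path in a rooted forest is \emph{vertical} if it joins a vertex to one of its ancestors, and it is a \emph{root path} if that ancestor is a root. The next lemma is the construction of~\cite{DMW,Eppstein,Grohe}. We include the proof because we need it for forests that do not come from a breadth-first search of $F$.

\begin{lemma}\label{lem:vertical}
Let $F$ be $c$-almost embeddable. Let $S$ consist of a rooted spanning tree of each component of $F$, where the root is a boundary vertex whenever the component contains one. Given the almost-embedding, one can compute in polynomial time a tree decomposition of $F$ in which every bag is covered by $O(c^3)$ vertical paths of $S$.
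\end{lemma}

\begin{proof}
Obtain an embedded multigraph $F'$ from $F_0$ by drawing in each disc the path $z_1\cdots z_\ell$ and a new \emph{hub} adjacent to $z_1,\dots,z_\ell$. Define a rooted spanning forest $S'$ of $F'$: the parent of a boundary vertex is its hub, and all other vertices of $F_0$ keep their parents in $S$. If a root of $S'$ is not a hub, then its component of $F$ contains no boundary vertex and is also a component of $F'$. Hence every component of $F'$ contains at most $c$ roots.

Consider a component of $F'$ with at least one edge; the other components need only one bag each. Join its trees to a rooted spanning tree $S''$. Each path of $S''$ is covered by $2c$ root paths of $S'$. Pass to a cellular embedding of the component, which has Euler genus at most $c$. Triangulate it by placing a new vertex in each face, and attach the new vertices to $S''$ as leaves.

The duals of the edges outside $S''$ contain a spanning tree $S^*$ of the dual graph. By Euler's formula, at most $c$ edges are neither in $S''$ nor dual to an edge of $S^*$. Call them \emph{extra}. To each face assign the union of the root paths of $S''$ that start at its three corners or at the ends of the extra edges.

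These bags form a tree decomposition with tree $S^*$. Every edge lies in a bag. Now take a vertex $z$ that is not in all bags. No extra edge has an end in the subtree of $S''$ rooted at $z$, and $z$ lies in the bags of exactly those faces that have a corner in this subtree. A closed curve running closely around the subtree visits precisely these faces. It crosses the parent edge of $z$ once, and every other edge that it crosses is dual to an edge of $S^*$. Thus the faces induce a connected subtree of $S^*$.

Delete the hubs and the triangulating vertices from the bags, and join the decompositions of the components into one tree. Each bag is now covered by $2c(2c+3)$ vertical paths of $S$, each containing at most one boundary vertex. Finally, add $C_j$ to every bag that contains $z_j$. For each vertex of $F_i$, $i\ge1$, the sets $C_j$ containing it have consecutive indices, and the corresponding vertices $z_j$ form a path in $F'$. Hence we obtain a tree decomposition of $F$. Each bag has gained $O(c^3)$ vertices, and a single vertex is a vertical path.
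\end{proof}

Now suppose that $V(F)\subseteq V$, and let $\succeq$ refer to $G$. A path of $F$ is \emph{descending} if each vertex dominates the next, \emph{ascending} if its reverse is descending, and \emph{monotone} in either case.

\begin{lemma}\label{lem:layers}
Given a $c$-almost embeddable graph $F$ with $V(F)\subseteq V$ and its almost-embedding, one can compute in polynomial time a partition of $V(F)$ into layers $L_0,L_1,\dots$ and a tree decomposition of $F$ such that:
\begin{enumerate}
\item[(a)] every clique and every monotone path of $F$ lies within two consecutive layers;
\item[(b)] the intersection of any bag with any layer is a union of $O(c^3)$ chains of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a root in each component of $F$, taking a boundary vertex if possible. Obtain $F^+$ from $F$ by joining the two ends of every nontrivial monotone path. Let $L_i$ be the set of vertices at distance $i$ in $F^+$ from the root of their component. Cliques and monotone paths of $F$ are cliques of $F^+$, which proves~(a).

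For $i\ge1$, let $L'_i$ be the set of vertices of $L_i$ that are adjacent in $F$ to a vertex of $L_{i-1}$. Every $v\in L_i\setminus L'_i$ has a monotone path to $L_{i-1}$, and this path stays in $L_{i-1}\cup L_i$. Stopping just before it first enters $L_{i-1}$ gives a monotone path within $L_i$ from $v$ to $L'_i$. Let $L''_i\supseteq L'_i$ be the set of vertices that have a descending path within $L_i$ to $L'_i$.

We assign parents as follows. A vertex of $L'_i$ takes a neighbor in $L_{i-1}$. A vertex of $L''_i\setminus L'_i$ takes the next vertex on a shortest descending path within $L_i$ to $L'_i$. A vertex of $L_i\setminus L''_i$ takes the next vertex on a shortest ascending path within $L_i$ to $L''_i$. This defines a spanning forest of $F$ with the chosen roots. A vertical path meets each layer in an ascending path followed by a descending path, and hence in at most two chains. Lemma~\ref{lem:vertical} now gives~(b).
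\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]\setcounter{claim}{0}
Root the tree decomposition of $G$ given by Theorem~\ref{thm:RS}. For a node $x$, let $A_x$ consist of the apices of its torso and the vertices that $B_x$ shares with the parent bag. Then $|A_x|\le2c$. Let $F^x$ be the torso without its apices, and apply Lemma~\ref{lem:layers} to $F^x$.

Fix $a\in\{0,\dots,q-1\}$. The \emph{bands} of $F^x$ are the nonempty sets $L_i\cup L_{i+1}\cup\dots\cup L_{i+q}$ with $i\equiv a\pmod q$, where layers with negative index are empty. Any two consecutive layers lie in a common band.

We build a tree $T_a$ whose nodes $\alpha$ carry sets $P_\alpha\subseteq V$. It has one \emph{region} for each node $x$. The region contains a \emph{center}, which carries $A_x$. For every band $W$ of $F^x$ it also contains a duplicate of the decomposition tree of $F^x$, in which each bag $C$ is replaced by $(C\cap W)\cup A_x$. Each duplicate is joined to the center by one edge.

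If $y$ is a child of $x$, then $B_x\cap B_y$ is a clique of the torso of $x$. Its vertices in $F^x$ lie in one bag and, by Lemma~\ref{lem:layers}(a), in one band. Hence some node in the region of $x$ carries all of $B_x\cap B_y$. We join the center of $y$ to such a node. This completes $T_a$.

The vertices of $H_a$ are the pairs $(\alpha,z)$ with $z\in P_\alpha$, and we call $(\alpha,z)$ a \emph{copy} of $z$. There is an arc from $(\alpha,z)$ to a different vertex $(\alpha',z')$ if $z\succeq z'$ in $G$ and the nodes $\alpha,\alpha'$ are equal or adjacent. We identify each $v\in V$ with one of its copies in the region of the topmost node whose bag contains $v$.

Property~(i) is immediate. Root $T_a$, and assign to each node the copies at that node and at its parent. This is a tree decomposition of $H_a$. By Lemma~\ref{lem:layers}(b), its chain width is $O(c^3q)$.

For~(ii), note that copies of the same vertex at adjacent nodes dominate each other. Thus all copies of a vertex of $A_x$ in the region of $x$ dominate each other. If the vertex belongs to the parent bag, they also dominate, and are dominated by, one of its copies in the parent region.

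Let $R$ be a directed path from $u$ to $v$ in $G$. The nodes whose bags meet $R$ form a subtree. Let $x$ be its top node, and let $u'$ and $v'$ be the first and the last vertex of $R$ in $B_x$.

\begin{claim}
In every $H_a$, the vertex $u$ dominates a copy of $u'$ in the region of $x$, and $v$ is dominated by a copy of $v'$ in this region.
\end{claim}

\begin{cproof}
Let $x=y_0,y_1,\dots,y_m$ be the tree path down to the topmost node whose bag contains $u$. Let $u_j$ be the first vertex of $R$ in $B_{y_j}$, so that $u_m=u$ and $u_0=u'$. By the separation property, $u_{j-1}\in B_{y_{j-1}}\cap B_{y_j}\subseteq A_{y_j}$. In particular, $u_j\succeq u_{j-1}$. Any copy of $u_j$ in the region of $y_j$ therefore dominates the copy of $u_{j-1}$ at the same node, and hence a copy of $u_{j-1}$ in the region of $y_{j-1}$. The statement for $u$ follows by induction, and the one for $v$ is symmetric.
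\end{cproof}

\begin{claim}
For all but at most two values of $a$, every copy of $u'$ in the region of $x$ dominates every copy of $v'$ in this region.
\end{claim}

\begin{cproof}
List the vertices of $R$ that lie in $B_x$, in their order along $R$. Two consecutive ones are adjacent in $G$ or lie in the bag of a common neighbor of $x$. Hence they form a descending path $R'$ from $u'$ to $v'$ in the torso. If $R'$ contains some $z\in A_x$, the claim holds for every $a$, because $u'\succeq z\succeq v'$ and every node of the region carries $z$.

Otherwise $R'$ is a monotone path of $F^x$, so it lies in $L_i\cup L_{i+1}$ for some $i$. Suppose that $a\not\equiv i,i+1\pmod q$. Then one band contains $R'$ and no other band meets it. All copies of vertices of $R'$ in the region thus lie in the duplicate belonging to this band. There, the nodes carrying any one vertex of $R'$ form a subtree, and consecutive vertices of $R'$ are carried by a common node. Following $R'$ proves the claim.
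\end{cproof}

The two claims together give~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the statement for an arbitrary instance $(X,w,k)$ on $G$; the running time is then also polynomial in the encoding length of $w$. We may assume that $\eps\le1/20$ is the reciprocal of an integer. Apply Theorem~\ref{thm:cover} with $q=4/\eps$, and regard $(X,w,k)$ as an instance on each $H_a$ by giving weight $0$ to the vertices outside $V$.

Let $\pi$ be optimal on $G$. For every agent $i$ and every vertex $v$ dominated by $i$, fix an item of $\pi(i)$ that dominates $v$. By~(ii), this item dominates $v$ in at least $q-2$ of the digraphs. Averaging over $a$ shows that $\pi$ has value at least $(1-\eps/2)\OPT$ on some $H_a$.

Apply Theorem~\ref{thm:chain} with accuracy $\eps/2$ to every $H_a$, and return the best allocation found. By~(i), its value on $G$ is at least $(1-\eps/2)^2\OPT\ge(1-\eps)\OPT$. The chain width is $O_h(1/\eps)$, which gives the stated running time.
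\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that a graph $J$ of maximum degree at most three is not in $\mathcal G$. Then no member of $\mathcal G$ contains $J$ as a topological minor. For such $J$, containment as a minor and as a topological minor are equivalent~\cite[Section~1.7]{Diestel}. Hence all members of $\mathcal G$ are $K_{|V(J)|}$-minor-free, and Theorem~\ref{thm:main} applies. The other case follows from Lemma~\ref{lem:phi} and Theorem~\ref{thm:hard}.
\end{proof}

\section{Conclusions}

Under a common preference graph that excludes a fixed minor, total satisfaction can be maximized up to an arbitrarily small relative error, however many agents there are. Unless $\PP=\NP$, this cannot be strengthened to a fully polynomial scheme, even on planar graphs. On every class that is closed under topological minors and excludes no minor, a uniformly random allocation already has the best possible constant ratio.

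The function $f$ in Theorem~\ref{thm:main} grows very quickly, and a scheme with a moderate dependence on $\eps$ would be of interest. We also leave open whether the egalitarian objective of~\cite{minmax}, in its satisfaction form, admits an approximation scheme on minor-free graphs for an arbitrary number of agents.

\appendix
\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

There is a constant $\delta>0$ for which it is \NP-hard to distinguish $3$-colorable $5$-regular graphs $J$ (yes-instances) from $5$-regular graphs in which every $3$-coloring leaves at least a $\delta$-fraction of the edges monochromatic (no-instances)~\cite{FHKS}.

For an integer $t$, call $x\in E(J)^t$ and $y\in V(J)^t$ \emph{adjacent} if each coordinate of $y$ is an end of the corresponding coordinate of $x$. This defines a biregular bipartite graph. A \emph{label} of $x$ is one of the $6^t$ ways to properly $3$-color each of its edges separately. A label of $y$ is one of the $3^t$ ways to color its coordinates. A label $a$ of $x$ induces a label $a|_y$ of each adjacent $y$.

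By the parallel repetition theorem~\cite{Raz}, for every $\eta>0$ there is a constant $t$ such that, in a no-instance, every labeling of both sides is consistent on at most an $\eta$-fraction of the adjacent pairs. In a yes-instance, take a proper coloring and permute the colors independently in each coordinate. This gives $6^t$ fully consistent labelings, which together use each label of each $x$ exactly once.

\paragraph{A set system.}
Choose integers $D$ and $C$, and then $\eta>0$, such that
\[
(1-1/D)^D-D/C-D^2C^2\eta\ge1/e-\eps/2.
\]
The \emph{elements} are the tuples $(y,x_1,\dots,x_D,\varphi)$, where each $x_i$ is adjacent to $y$ and $\varphi$ maps the labels of $y$ to $\{1,\dots,D\}$. For each $x$ and each label $a$ of $x$ there is a \emph{set} $(x,a)$. It covers the above element if $x=x_i$ and $\varphi(a|_y)=i$ for some $i$. In a yes-instance, each of the $6^t$ labelings gives a family of sets that covers all elements, and these families are disjoint.

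Now consider a no-instance. Suppose that $k=6^tm$ agents receive families of sets, with each set given to at most $m$ agents. We claim that on average an agent covers at most a $(1-1/e+\eps/2)$-fraction of the elements. Choose an agent and an element independently and uniformly at random. The \emph{list} of $x$ consists of the labels $a$ such that the agent has the set $(x,a)$. Let $\ell_i$ be the size of the list of $x_i$. Then $\mathbb E\,\ell_i\le1$, so with probability at least $1-D/C$ all $\ell_i$ are at most $C$.

Fix the agent and two indices $i\ne j$. Let $\theta$ be the probability that $\ell_i,\ell_j\le C$ and that the lists of $x_i$ and $x_j$ contain labels inducing the same label of $y$. Label each $x$ randomly from its list. Label each $y$ by choosing a random adjacent $x'$ and taking the label induced by a random member of the list of $x'$. Use an arbitrary label whenever a list is empty. The expected fraction of consistent pairs is at least $\theta/C^2$, and hence $\theta\le C^2\eta$.

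Thus, outside an event that has probability at most $D/C+D^2C^2\eta$ and does not depend on $\varphi$, the $D$ lists induce pairwise disjoint sets of labels of $y$. In this case the element is uncovered with probability at least $(1-1/D)^{\ell_1+\dots+\ell_D}$ over the choice of $\varphi$. By Jensen's inequality, the unconditional expectation of this quantity is at least $(1-1/D)^D$. Subtracting the probability of the exceptional event proves the claim.

\paragraph{The preference graph.}
For each set $S$ and each element $z$ covered by $S$, create two vertices $a_{S,z}$ and $b_{S,z}$ and the arc $(a_{S,z},b_{S,z})$. Let $\mu$ be the number of these vertices plus the number of sets. Put $m=\mu^2$ and $k=6^tm$.

For each set $S$, create a directed path that starts with $m$ new vertices, the \emph{tokens} of $S$, and continues through all vertices $a_{S,z}$. For each element $z$, create a directed path that runs through all vertices $b_{S,z}$ and ends in the root of a new complete binary out-tree $T_z$ of depth $\lceil4\log_2\mu\rceil$. Each such tree has $M\ge\mu^4$ vertices. The graph is acyclic, has maximum degree three and has polynomial size. A token of $S$ dominates all vertices of $T_z$ if $S$ covers $z$, and none of them otherwise.

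Let $U$ be the number of elements. In a yes-instance, each of the $6^t$ disjoint covers can be given, as tokens, to $m$ agents. The total satisfaction is then at least $kMU$.

Consider any allocation in a no-instance. By the claim above, the tokens account for at most $(1-1/e+\eps/2)kMU$ of the satisfaction on the trees. A tree vertex is dominated by only $\mu+O(\log\mu)=o(k)$ vertices that are not tokens, and there are at most $\mu^3=o(M)$ vertices outside the trees. The total satisfaction is therefore at most $(1-1/e+\eps/2+o(1))kMU$. For all sufficiently large $J$, an algorithm with ratio $1-1/e+\eps$ would distinguish the two cases.\qed

\end{document}
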